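# The Price of Concurrency in Multi-Task Bandits with Independent Arms Is Logarithmic in the Number of Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study metadata-based multi-task bandits in which $N$ tasks, each with $K$ arms and $T$ rounds, are interleaved in an arbitrary fixed order. The benchmark is the Bayes-optimal agent that knows the task distribution. We assume that arms are independent given the metadata, that rewards take finitely many values in $[0,1]$, and that the task distribution lies in a known class of metric entropy $D$. With categorical metadata, the prior of each arm may be arbitrary. We give an index policy whose Bayes regret is $O(\log K)$ times the optimum, plus $\mathrm{poly}(K,T)\sqrt D\,N^{3/4}$. The factor does not depend on the horizon. For Bernoulli bandits without metadata, with $K\le T$ and $N$ at least a fixed power of $T$, the best possible factor is
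$$\Theta\Big(\min\Big\{\log K,\ \frac{\log T}{\log\log N}+\log\log T\Big\}\Big),$$
whereas it is $1$ for sequential tasks. Correctly specified hierarchical Thompson sampling can lose a factor $\Omega(K)$.

## 1 Introduction

An agent facing many related multi-armed bandit (MAB) tasks can pool their data to learn the distribution they come from. Wan, Ge and Song [1] formalized this problem for tasks with metadata and proposed Multi-Task Thompson Sampling (MTTS). Their framework admits general hierarchical models and any order of interactions. Their regret bound concerns a modified algorithm in a Gaussian linear mixed model.

In that model, one pull per task is enough to estimate the prior. In general it is not, and then the order matters. Take two Bernoulli arms and two rounds. One arm has mean $1/2$ in every task, and the other has mean $0$ or $1$ with equal probability. An agent that knows which is which tries the variable arm first and has regret $1/4$ per task. With sequential tasks, this is quickly learned. With concurrent tasks, all first-round rewards are fair coins, so no algorithm has average regret below $3/8$, however many tasks there are.

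The obstacle returns in every round. At round $t$, concurrent tasks reveal how an arm behaves over $t$ pulls, while its value depends on how it behaves over $T$ pulls. We therefore ask: *how close can a multi-task algorithm come to the optimal informed agent when it cannot choose the order?*

**Contribution.** We answer this question for conditionally independent arms with finitely many reward values.

1. We design the Random-Horizon Index policy (RHI). Under every fixed order, it is within a factor $O(\log K)$ of the Bayes-optimal regret, up to an estimation term sublinear in $N$ (Theorem 1). The main step shows that randomizing each arm's planning horizon keeps a Gittins-type policy stable as the horizon and the model grow.
2. For Bernoulli bandits, we determine the optimal factor as a function of $K$, $T$ and $N$ in the range given in the abstract (Corollary 1). In particular, $\log K$ cannot be improved.
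3. The lower bound also holds against oracle-TS, the benchmark of [1]. Sublinear multi-task regret is thus impossible in general (Theorem 3), and MTTS can lose a factor $\Omega(K)$ (Proposition 1).

## 2 Related Work

The closest works analyze hierarchical Thompson sampling (TS) [1–4], mainly in Gaussian models. They compare it with TS under the true prior, or with a regret bound for that algorithm. Hong et al. [4] treat concurrent tasks, where their difficulty is that the posterior is updated only after a batch of actions. Our lower bound holds even with immediate updates. Our results do not cover Gaussian rewards, so they complement these bounds.

For sequential tasks, Simchowitz et al. [5] bound the cost of an estimated prior, and Kwon et al. [6] learn near-optimal policies for finite mixtures. Both use completed episodes. Mukherjee et al. [7] propose a nonparametric method for concurrent tasks and evaluate it empirically. With a known prior and independent arms, Sellke and Valiant [8] prove the conjecture of [9] that TS makes at most twice the optimal number of mistakes. We also seek a multiplicative guarantee, but for regret and with an unknown prior.

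Several of our tools are classical. We use the index of Gittins [10] and Weber's prevailing charges [11], in a stopping game related to that of [12]. Stabilizing an optimizer with exponential noise is due to Kalai and Vempala [13]. The lower bound combines the elimination argument for uniform task systems [14] with moment matching [15]. The limits of learning and extrapolating count mixtures are studied in [16–18].

## 3 Multi-task MAB under an Arbitrary Order

There are $N$ i.i.d. tasks with $K\ge2$ arms and $T\ge2$ rounds. Task $i$ has observed metadata $\mathbf x_i$ and hidden reward distributions $\nu_{i,1},\dots,\nu_{i,K}$, with means $r_{i,a}$. Each pull of arm $a$ returns an independent draw from $\nu_{i,a}$, which is observed at once. We view the successive rewards of an arm as entries on a tape.

An *order* is a fixed sequence, unknown to the agent, in which each task appears $T$ times. In the *sequential* order, each task ends before the next begins. In the *concurrent* order, all tasks play round $t$ before any plays round $t+1$.

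The Bayes regret is
$$BR=\mathbb E\sum_{i\le N}\sum_{t\le T}\big(\max_a r_{i,a}-r_{i,A_{i,t}}\big).$$
Let $B(\mathbf x)$ be the least $T$-round Bayes regret of a single-task policy that knows the true prior given $\mathbf x$. Our benchmark is $BR^*=N\,\mathbb E B(\mathbf x)$. Tasks are independent, so every algorithm has $BR\ge BR^*$. This includes *oracle-TS*, which runs TS with the true prior. The *multi-task regret* of [1] is $BR$ minus the Bayes regret of oracle-TS.

**Assumption 1.** Rewards lie in a known finite subset of $[0,1]$. Given $\mathbf x_i$, the distributions $\nu_{i,a}$ are independent, with $\nu_{i,a}\sim f(\mathbf x_i,a)$.

Write $f^t(\mathbf x,a)$ for the induced law of $t$ pulls of arm $a$, and $\mathrm{TV}$ for total variation distance.

**Assumption 2.** The agent knows a finite set $\mathcal F_0$ of such models, with $\log|\mathcal F_0|\le D$ and $D\ge1$. Some $f_0\in\mathcal F_0$ satisfies $\mathrm{TV}(f^T(\mathbf x,a),f_0^T(\mathbf x,a))\le1/N$ for all $\mathbf x,a$.

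For Bernoulli rewards and $M$ metadata values, arbitrary priors can be covered with $D=O(MKT\log N)$, by covering the laws of the success counts. The Beta-Bernoulli logistic model of [1], with bounded features and coefficients in $\mathbb R^d$, has $D=O(d\log(NT))$. All constants hidden in asymptotic notation below are absolute.

## 4 Algorithm: RHI

### 4.1 General framework

Each task is independently made an *explorer* with probability $N^{-1/4}$. An explorer picks a uniformly random arm and pulls it throughout.

Let $I_t$ be the first $\lceil N^{3/4}\rceil$ tasks to complete round $t$. From the explorers in $I_t$ we compute a minimum-distance estimate $\hat f_t\in\mathcal F_0$ (Appendix A). Tasks in $\bigcup_tI_t$ that are not explorers may act arbitrarily.

All remaining tasks are called *ordinary*. An ordinary task has $\hat f_1,\dots,\hat f_t$ available at its round $t$, and these estimates are independent of the task. It remains to specify its policy.

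### 4.2 An index policy with random horizons

**Trees.** Each tape $Y_1,Y_2,\dots$ is read in blocks. Block $j\ge0$ consists of entries $2^j,\dots,2^{j+1}-1$. A *node* of depth $j$ records the first $2^j-1$ entries, and *opening* it means reading block $j$.

Let $Q_j$ be the law of $2^j$ pulls of the arm under $\hat f_{2^j}$, mixed with weight $1/N$ with the uniform law. The root has mean $Q_0[Y_1]$. A node $s$ of depth $j-1$ moves to a child $s'$ with probability $Q_j(s'\mid s)$, and
$$m_{s'}=m_s+Q_j[Y_{2^j}\mid s']-Q_j[Y_{2^j}\mid s].\tag{1}$$
The means therefore form a martingale. Depth $j$ is available from round $2^j$ and is never revised.

**Indices.** For a log-horizon $\tau$ and a node $s$ of depth $j$, put
$$z_s=\min\{1,2^je^{-\tau}\},\qquad h_s=1-(1-z_s)^2 .$$
Consider a stopping problem with outside option $y$. At node $s$, a player either stops and receives $y$, or opens $s$. An opened node *rings* with probability $h_s$, which ends the game with payoff $m_s$. Otherwise the player moves to a random child. The values satisfy
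$$V_s(y)=\max\{y,\ h_sm_s+(1-h_s)W_s(y)\},\qquad W_s(y)=\mathbb E\,V_{\text{child}}(y).$$
The recursion ends at the first depth with $h_s=1$.

The *index* $g_s(\tau)$ is the unique $y$ at which the two options are equal. The *prevailing index* $G_s(\tau)$ is the smallest index among $s$ and its ancestors.

> **Algorithm 1 (RHI).**
> 1. Set $L=2+\log K$. Draw independent exponential variables $\xi_1,\dots,\xi_K$ of rate $L$, conditioned to be at most $1$. Draw $\phi$ uniformly from $[0,1)$.
> 2. For $120$ rounds, pull the arm with the largest root mean and discard the rewards. Set $n=0$.
> 3. Let $u$ be the smallest point of $\phi+\mathbb Z$ with $e^u\ge8(n+1)$.
> 4. Choose the arm $a$ whose current node $s$ has the largest $G_s(u+\xi_a)$, breaking ties by label. Let $j$ be the depth of $s$.
> 5. Pull $a$ for $120\cdot2^j$ rounds. Keep the first $2^j$ rewards as block $j$ and move to the resulting child. Add $2^j$ to $n$ and return to step 3, stopping at round $T$.

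Step 4 takes place at round $120(n+1)+1$. It uses only depths with $2^j<2e^{u+1}<120(n+1)$, so the required estimates are available.

Two design choices matter. Recomputing the prevailing index from the root keeps track of what an arm has already cost. Perturbing the horizon perturbs an index in proportion to the arm's own exploration cost, so the algorithm needs no estimate of the best mean or of the optimal regret.

### 4.3 Bernoulli bandits with extrapolated priors

For Bernoulli rewards and large $K$, a restart scheme can give a smaller factor. Let $M_0=768\log T$.

- If $\log N<M_0^2$, set $\Lambda=1+\lceil\sqrt{\log T}\rceil$ and $d(t)=t$.
- Otherwise set $\Lambda=2$ and $d(t)=\min\{T,\max\{t,\lfloor t\min(t,\log N)/M_0\rfloor\}\}$.

> **Algorithm 2.** Start at $t=1$. Consider the policies that start afresh, adapt for $d(t)$ rounds, and then repeat their last arm. For the next $\Lambda d(t)$ rounds, run the one with the largest expected reward over those rounds under $\hat f_t$. Add $\Lambda d(t)$ to $t$ and repeat, stopping at round $T$.

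## 5 Regret Analysis

We begin with the main result. All proofs are in the appendices.

**Theorem 1.** *Under Assumptions 1–2, for every order, RHI satisfies*
$$BR\le O(\log K)\,BR^*+O\big(T^2K\log K\,\sqrt D\,N^{3/4}\big).$$

For Bernoulli bandits, define
$$\rho(N,T)=\frac{\log T}{\log\log N}+\log\log T .$$

**Theorem 2.** *Under Assumptions 1–2, suppose that rewards are Bernoulli and $N\ge T\ge\max\{K,16\}$. For every order, Algorithm 2 satisfies*
$$BR\le O(\rho(N,T))\,BR^*+\frac{N}{2T^2}+O\big(T^2K\sqrt D\,N^{7/8}\big).$$

The lower bounds use a scale $\kappa\in(0,1/4]$ and an integer $q\le K$ with $T(2\kappa)^q\le\kappa$. Two useful choices of $(\kappa,q)$ are $(1/(4T),2)$ and $(1/4,\lceil\log_24T\rceil)$.

**Theorem 3.** *Let $N\ge T\ge\max\{K,16\}$. There is a finite family of Bernoulli task distributions, with independent arms and no metadata, with the following properties. For each member, $BR^*\le5\kappa N$ and oracle-TS has $BR\le(2q+1)\kappa N$. In the concurrent order, every algorithm has, on average over the family,*
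$$BR\ge\kappa N\big(c\min\{\log(K/q),\ \rho(N,T)\}-2\big),$$
*where $c>0$ is an absolute constant.*

**Corollary 1.** *There is an absolute constant $c_1$ such that the following holds for $T\ge\max\{K,16\}$ and $N\ge T^{c_1}$. Let $\Gamma$ be the infimum of the factors $C$ for which some algorithm achieves $BR\le C\,BR^*+N/T^2$ for every order and every Bernoulli task distribution with independent arms and no metadata. Then*
$$\Gamma=\Theta\big(\min\{\log K,\ \rho(N,T)\}\big).$$
*For the sequential order alone, $C=1$ is achievable.*

**Proposition 1.** *Let $t=\lfloor K/(2q)\rfloor\in[1,T]$. There is a finite hierarchical Bernoulli model with conditionally independent arms in which oracle-TS has $BR\le(2q+1)\kappa N$. In the concurrent order, MTTS with the correct hyper-prior has $BR\ge(t/4-1)\kappa N$ for every $N$.*

**Discussions.** The table compares the worst-case factors in the setting of Corollary 1.

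| Order | Algorithm | Factor over $BR^*$ |
|---|---|---|
| Sequential | Plug-in optimal policy | $1$ |
| Arbitrary | RHI | $O(\log K)$ |
| Arbitrary | Best possible | $\Theta(\min\{\log K,\rho(N,T)\})$ |
| Concurrent | MTTS | $\Omega(K)$ |

For a fixed number of arms, concurrency costs a constant factor at every horizon. Additional tasks reduce the price slowly, and never below order $\min\{\log K,\log\log T\}$.

MTTS suffers because it resamples the unresolved part of the prior in every round. With $\kappa=1/4$ and $K=2qT$, its regret per task is $\Omega(T)$, while that of oracle-TS is $O(\log T)$.

## 6 Discussion

With independent arms, an agent can stay within $O(\log K)$ of the Bayes-optimal regret even though the prior is revealed only as fast as the tasks advance. Several questions remain. Our proofs use independence throughout and treat finite reward alphabets only. The constant in Theorem 1 is large, the additive terms are not optimized, and we report no experiments. Finally, RHI computes its indices arm by arm, but even the Bernoulli trees have $T^{O(\log T)}$ distinct nodes. A practical version would be valuable.

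## A Estimation

Put $\zeta_t(\mathbf x)=\sum_a\mathrm{TV}(\hat f_t^t(\mathbf x,a),f^t(\mathbf x,a))$.

**Lemma 1.** *The estimates can be chosen so that $\mathbb E\zeta_t(\mathbf x)=O(K\sqrt D\,N^{-1/4})$ for an independent $\mathbf x$.*

*Proof.* We use the minimum-distance method of [19]. The explorers in $I_t$ provide $M$ i.i.d. triples $(\mathbf x_l,a_l,\mathbf Y_l)$. For $f_1,f_2\in\mathcal F_0$, let $S_{12}(\mathbf x,a)$ be the set on which $f_1^t>f_2^t$. Let $\hat f_t$ minimize, over $f_3\in\mathcal F_0$,
$$\mathrm{disc}(f_3)=\max_{f_1,f_2}\Big|\frac1M\sum_l\big(\mathbb I\{\mathbf Y_l\in S_{12}\}-f_3^t(S_{12}\mid\mathbf x_l,a_l)\big)\Big|.$$
Let $Z$ be the largest deviation of these $|\mathcal F_0|^3$ averages from their means. Hoeffding's inequality gives $\mathbb E[Z\mid M]=O(\sqrt{D/M})$.

Take $(f_1,f_2)=(\hat f_t,f_0)$. The distance between these two models, averaged over $(\mathbf x,a)$, is at most
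$$\mathrm{disc}(\hat f_t)+\mathrm{disc}(f_0)+2Z\le2/N+4Z.$$
If $M=0$, it is at most $1$. Finally, $M$ is binomial with mean at least $\sqrt N$, so $\mathbb E(M+1)^{-1/2}\le N^{-1/4}$. ∎

Tasks that are not ordinary contribute $O(T^2N^{3/4})$ to $BR$.

For an ordinary task, fix $\mathbf x$ and the estimates. Write $B=B(\mathbf x)$, $r^*=\max_ar_a$ and $\Delta_a=r^*-r_a$. Let $\varepsilon_t$ be the expected regret of the optimal policy in round $t$, so that $\sum_{t\le T}\varepsilon_t=B$.

For $d\le T$, put $\bar\varepsilon_d=\min_{t\le d}\varepsilon_t\le B/d$. The *$d$-step comparator* follows the optimal policy up to the minimizing round and then repeats that round's arm. Its regret in any first $n$ rounds is at most
$$B+n\bar\varepsilon_d.\tag{2}$$

## B Proof of Theorem 1

We first treat the trees as exact.

**Proposition 2.** *Suppose that the arms follow independent, finitely branching trees, with $m_s=\mathbb E[r_a\mid s]$ for bounded variables $r_a$. Suppose that some policy has regret at most $B_0(1+n/T)$ in its first $n$ rounds, for every $n$. Then the nodes opened by Algorithm 1 satisfy*
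$$\mathbb E\sum_{s\text{ opened}}2^{j(s)}\Delta_{a(s)}=O(LB_0),$$
*where $j(s)$ and $a(s)$ denote the depth and the arm of $s$.*

The proof uses an auxiliary game whose cost increases with the horizon. We show that the exploration discarded when the horizon grows costs $O(L)$ times this increase.

### B.1 Properties of the index

Fix an arm and discard nodes of probability zero. Let $P_s$ be the probability of reaching $s$. Let the nodes on the random path ring independently, and call the first ringing node the *ring node*. It equals $s$ with probability $P_s\pi_s$, where
$$\pi_s=h_s\prod_{s'\text{ ancestor of }s}(1-h_{s'}).$$
Let $X$ be the prevailing index of the ring node. With primes denoting derivatives in $\tau$, define
$$\eta_s=-\frac{h_s'}{h_s}=\frac{2(1-z_s)}{2-z_s},\qquad v_s(y)=(1-\eta_s)m_s+\eta_sW_s(y),\qquad\omega_s=v_s(G_s)-m_s .$$

The index is the largest value of $\mathbb E[m_{\text{ring node}}\mid\text{ring}]$ over the rules that open $s$. It is therefore continuous and piecewise rational in $e^\tau$.

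Call $\tau$ *regular* if, near $\tau$, the set of nodes with $\pi_s>0$ is constant, their prevailing indices are smooth, and their ranking (including ties) is constant. All but a locally finite set of values are regular. Write $E(\tau,y)=\{s:\pi_s>0,\ G_s=y\}$ for a *level set*, and $|E|=\sum_{s\in E}P_s\pi_s$.

**Lemma 2.**

*(a) We have $m_s\le W_s(y)\le\mathbb E[\max(r,y)\mid s]$, and $W_s$ is nondecreasing in $y$ and $\tau$. The functions $G_s$, $\eta_s$, $\omega_s$, $e^\tau h_s$, $e^\tau\pi_s$ and $e^{2\tau}(1-\eta_s)$ are nondecreasing in $\tau$, and $\omega_s\ge0$.*

*(b) If a set $\mathcal T$ of nodes is closed under taking ancestors, then*
$$\sum_{s\in\mathcal T\cap E(\tau,y)}P_s\pi_s(m_s-y)\le0 .$$
*Equality holds when $\mathcal T$ is the whole tree. In particular, $\mathbb E[r\mid X]=X$.*

*(c) At a regular $\tau$, the nodes of a nonempty level set $E=E(\tau,y)$ have a common derivative $G'$, and*
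$$|E|\,G'=\sum_{s\in E}P_s\pi_s\omega_s=\sum_{s\in E}P_s\pi_s(v_s(y)-y).$$
*Consequently, $G'\le\mathbb E[(r-y)^+\mid X=y]$.*

*Proof.* (a) Never stopping gives the lower bound on $W_s$, and knowing $r$ gives the upper bound. Since $W_s\ge m_s$ and $h_s$ is nonincreasing in $\tau$, backward induction gives the monotonicity of $W_s$ and $g_s$. The other claims follow from $0\le\eta_s\le1$ and $1-\eta_s=z_s/(2-z_s)$.

(b) The level set is a disjoint union of subtrees. Each is rooted at a node of index $y$ and continues through all descendants until the index falls below $y$. Opening exactly this subtree is optimal for the option $y$ and has value $y$. Stopping earlier has value at most $y$.

(c) Hold an optimal rule for $y$ fixed. The derivative of $\sum P_s\pi_s(m_s-y)$ with respect to the ring probability at one of its nodes $s$ is $P_s(\pi_s/h_s)(m_s-W_s(y))$. Multiplying by $h_s'=-\eta_sh_s$ shows that this node contributes
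$$P_s\pi_s(v_s(y)-m_s)\tag{3}$$
to the derivative in $\tau$.

Now differentiate the equality in (b). Ancestors of a subtree contribute nothing, because the sum over that subtree is zero. This gives the first identity. The second follows from (b), and the last claim follows from (a). ∎

### B.2 The ring game

From here on the $\xi_a$ are unconditioned, with density $p(\xi)=Le^{-L\xi}\mathbb I\{\xi\ge0\}$. Then
$$\mathbb P(\max_a\xi_a\le1)\ge1/2,\qquad\mathbb Ee^{\max_a\xi_a}\le4 .$$

At *time* $u$, arm $a$ uses $\tau=u+\xi_a$. A node *beats* a node of another arm if its prevailing index is larger, with ties broken by label. The *winner* $w$ is the arm whose ring node beats all the others. Put
$$\Phi(u)=e^u\,\mathbb E\Delta_w .$$

The *rival* of arm $a$ is the pair $(b,y)$, where $b$ wins among the other arms and $y=X_b$. Given $\xi$, the rival is independent of arm $a$. By Lemma 2(b), $\mathbb E[r_b\mid\xi,b,y]=y$.

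We define a *second chance* at a node $s$ of arm $a$. With probability $1-\eta_s$, its outcome is $a$. Otherwise we move to the child of $s$ and follow an optimal rule for the option $y$. The outcome is then $a$ if a further ring occurs, and $b$ if the rule stops. Given $\xi$, the expected regret of this outcome is
$$R_s(\tau;b,y)=\mathbb E[r^*\mid s,b,y]-v_s(y)\ge0 .$$

For a fixed rival and $\tau'\ge\tau$,
$$R_s(\tau;b,y)\le e^{2(\tau'-\tau)}R_s(\tau';b,y).\tag{4}$$
To see this, use at $\tau$ the rule that is optimal at $\tau'$. By Lemma 2(a), each way of ending the second chance is at most $e^{2(\tau'-\tau)}$ times as likely at $\tau$ as at $\tau'$. All outcomes have nonnegative regret, and the optimal rule at $\tau$ does no worse.

Let $R(u)$ be the expected regret of a second chance at the winner's ring node:
$$R(u)=\sum_a\mathbb E\sum_{s\text{ in arm }a\text{ beating its rival}}P_s\pi_sR_s .\tag{5}$$

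**Lemma 3.** *For $u\le u'$, we have $\Phi(u')-\Phi(u)=\int_u^{u'}e^tR(t)\,dt$. Moreover, $\Phi(\log T)\le24B_0$.*

*Proof.* Fix $\xi$. By Lemma 2(b), $\mathbb Er_w=\mathbb E\max_aX_a$, which is continuous in $u$. Outside a locally finite set of times, the ranking of all nodes with $\pi_s>0$ is locally constant. For each arm $a$ with rival $(b,y)$,
$$\mathbb Er_w=\mathbb E\Big[y+\sum_{s\text{ beating the rival}}P_s\pi_s(m_s-y)\Big].$$
The nodes in this sum form an optimal rule for $y$. Applying (3) to the ring probabilities of each arm in turn gives $\frac d{du}\mathbb Er_w=\mathbb E[v_s(y)-m_s]$, where $s$ is the winner's ring node. Hence
$$\mathbb E\Delta_w+\frac d{du}\mathbb E\Delta_w=\mathbb E[r^*-v_s(y)].$$
Integrating and averaging over $\xi$ proves the first claim.

For the second claim, set $u=\log T$ and $H=Te^{\max_a\xi_a}$. Run the policy of Proposition 2, opening block $j$ of an arm at its $2^j$-th pull. Let $a^\circ$ be the first arm to ring.

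Condition on the other arms and their rings. The nodes of arm $a$ that the policy would open before another arm rings are closed under ancestors. Lemma 2(b) therefore gives $\mathbb Er_{a^\circ}\le\mathbb EX_{a^\circ}\le\mathbb Er_w$.

Given the tapes, a block of depth $j$ opened in round $t$ rings first with probability at most $(2^{j+1}/T)e^{-(t-1)/H}$. Charge this to the pulls of that arm numbered in $(2^{j-1},2^j]$. If $\varepsilon'_t$ is the policy's regret in round $t$, we obtain
$$T\,\mathbb E\Delta_{a^\circ}\le4\sum_te^{-(t-1)/H}\varepsilon_t'\le4B_0\big(1+(H+1)/T\big).$$
The last step reads the sum as the regret up to an independent geometric time of mean at most $H+1$. Now average over $\xi$. ∎

### B.3 Stability

Fix $u_0$ and put $u_1=u_0+1$. Draw the ring nodes at time $u_0$ and hold them fixed. Let $A$ be the event that the winner's ring node is beaten by another of these nodes when the indices are evaluated at time $u_1$. Write $\omega_w$ for the value of $\omega$ at the winner's ring node at time $u_0$.

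**Lemma 4.** $\mathbb E[\Delta_w\mathbb I_A]\le R(u_0)+\mathbb E[\omega_w\mathbb I_A]$.

*Proof.* Give the winner a second chance at its ring node $s$. Let $S$ be the event that the outcome is the rival $b$. Since regret is nonnegative,
$$\mathbb E[\Delta_w\mathbb I_A]\le R(u_0)+\mathbb E[(r_b-r_w)\mathbb I_S\mathbb I_A].$$

Fix arms $a\ne b$, the vector $\xi$, and all ring nodes except that of $b$. Whether $a$ wins with rival $b$, and the conditional probability of $S$, depend on arm $b$ only through $y=X_b$. The ring nodes of $b$ for which some arm beats $s$ at time $u_1$ form a set closed under ancestors. By Lemma 2(b), replacing $r_b$ by $y$ can only increase the last expectation.

Finally, since $y\le G_s$,
$$\mathbb E[(y-r_w)\mathbb I_S\mid\xi,\text{ring nodes}]=v_s(y)-m_s\le\omega_s .\qquad∎$$

**Lemma 5.** $\mathbb E[\omega_w\mathbb I_A]\le67L\int_{u_0}^{u_1}R(u)\,du$.

*Proof.* We bound the contribution of the event $w=a$ in four steps.

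*Step 1: counting crossings.* Fix the perturbations and ring nodes of the other arms. Let $Y(u)$ be the largest prevailing index of these nodes at time $u$.

Fix a node $s$ of arm $a$. The set $I=\{\tau:\pi_s\omega_s>0\}$ is empty or an open half-line. By Lemma 2(c), $G_s$ is strictly increasing on $I$. Wherever $Y(u)\in G_s(I)$, let $\tau_s(u)\in I$ solve $G_s(\tau_s)=Y(u)$.

If $s$ contributes, then $u_0+\xi_a\in I$, and $Y(u)-G_s(u+\xi_a)$ passes from nonpositive to nonnegative on $[u_0,u_1]$. All these functions are piecewise analytic. So, outside a null set of $\xi_a$, there is a time $u$ with $\xi_a=\tau_s(u)-u$ and $Y'(u)>G_s'(\tau_s)$.

The map $u\mapsto\tau_s(u)-u$ has derivative $(Y'-G_s')/G_s'$. By Lemma 2(a), $\pi_s\omega_s$ at $u_0+\xi_a$ is at most $e$ times its value at $u+\xi_a$. Changing variables, the contribution of $s$, averaged over $\xi_a$, is at most
$$e\int_{u_0}^{u_1}p(\tau_s-u)\,P_s\pi_s\omega_s\,\frac{(Y'-G_s')^+}{G_s'}\,du ,$$
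with the quantities of arm $a$ evaluated at $\tau_s(u)$.

The integrand vanishes where $Y'=0$. At almost every other time, $\tau_s(u)$ is regular. Group the nodes by the value of $\tau_s(u)$ and apply Lemma 2(c), which cancels the denominator. With $y=Y(u)$, the summed integrand becomes
$$\Psi=\sum_\tau p(\tau-u)\,|E(\tau,y)|\,(Y'-G')^+ .\tag{6}$$
The sum is over regular $\tau$ for which $E(\tau,y)$ is nonempty and $G'>0$.

*Step 2: updating the rival.* Let $b$ be the arm attaining $Y(u)$, with ties broken by label. For almost every $u$, Lemma 2(c) shows that $Y'$, and hence $\Psi$, depends on the ring nodes only through $(b,y)$.

Suppose that the ring nodes were drawn at time $u$ instead of $u_0$. Each node of $b$ would keep at least a fraction $1/e$ of its probability. The ring nodes of the remaining arms would be stochastically deeper, and so more likely to be beaten. At the cost of another factor $e$, we may therefore take $(b,y)$ to be the actual rival at time $u$.

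*Step 3: relative speed is bounded by regret.* Put $\alpha=\mathbb P(r_b\le y\mid b,y)$. We have
$$r^*\ge r_b\,\mathbb I\{r_b>y\}+r_a\,\mathbb I\{r_b\le y\}.$$
Independence and Lemma 2(c), applied to arm $b$, give
$$\mathbb E[r^*\mid s,b,y]\ge y+\mathbb E[(r_b-y)^+\mid b,y]+\alpha(m_s-y)\ge y+Y'+\alpha(m_s-y).$$
Equivalently, $Y'-(v_s(y)-y)\le R_s-\alpha(m_s-y)$.

Sum over $E=E(\tau,y)$ with weights $P_s\pi_s$. The last term vanishes by Lemma 2(b). Since $R_s\ge0$,
$$|E|\,(Y'-G')^+\le\sum_{s\in E}P_s\pi_sR_s(\tau;b,y).\tag{7}$$

*Step 4: from ties to wins.* A node $s$ occurs in (6) for at most one $\tau$, because $G_s$ is nondecreasing and $G'>0$ there. For every $\tau'>\tau$, it beats the rival.

For $\tau'\le\tau+1/L$, Lemma 2(a) and (4) show that $\pi_sR_s$ at $\tau$ is at most $e^{3/2}$ times its value at $\tau'$. Also,
$$p(\tau-u)\le2L\int_\tau^{\tau+1/L}p(\tau'-u)\,d\tau' .$$
Combining these facts with (7) yields
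$$\Psi\le2e^{3/2}L\ \mathbb E_{\xi_a}\sum_{s\text{ beating the rival}}P_s\pi_sR_s .$$
Average over the rival and the other perturbations, sum over $a$, and use (5). The total constant is $2e^{7/2}<67$. ∎

### B.4 Proof of Proposition 2

For a node $s$ on a realized path, define
$$\lambda_s(u)=e^u\,\mathbb P(s\text{ is the winner's ring node at time }u\mid\text{paths},\xi).$$

Suppose that $\max_a\xi_a\le1$ and that the algorithm opens $s$, of depth $j$, using the grid point $u$. The previously opened blocks contain $n\le e^u/8$ entries. So none of them rings, with probability at least $1-2ne^{-u}\ge3/4$. Independently, $s$ rings with probability at least $2^je^{-u-1}$.

On these events $s$ wins, because it beats the current node of every other arm and hence all its descendants. Thus $2^j\le4\lambda_s(u)$.

The algorithm uses only the grid points $u_0<\dots<u_m$ in $[0,\log T]$, and
$$\max_k\lambda_s(u_k)\le\lambda_s(u_m)+\sum_{k<m}\big(\lambda_s(u_k)-\lambda_s(u_{k+1})\big)^+ .$$
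Now $\lambda_s(u)$ is the product of $e^u\pi_s(u+\xi_a)$ and the conditional probability that $s$ beats its rival. The first factor is nondecreasing. Moving the other ring nodes to their deeper positions at time $u_{k+1}$ can only help $s$. So the $k$-th decrement is at most $e^{u_k}$ times the conditional probability that $s$ wins at $u_k$ and the event $A$ of Section B.3 occurs.

Multiply by $\Delta_{a(s)}$, sum over nodes, and apply Lemmas 4 and 5. Conditioning on $\max_a\xi_a\le1$ costs a factor of at most $2$. Given $\phi$, we get
$$\mathbb E\sum_{s\text{ opened}}2^{j(s)}\Delta_{a(s)}\le8\Big(\Phi(u_m)+\sum_{k<m}e^{u_k}R(u_k)+67L\int_0^{\log T}e^uR(u)\,du\Big).$$
Averaging over $\phi$ bounds the middle sum by the same integral. By Lemma 3, the total is at most $8(2+67L)\cdot24B_0$. ∎

### B.5 Estimated trees

Let $J=\lfloor\log_2T\rfloor$ and $\beta=\sum_{j\le J}(\zeta_{2^j}(\mathbf x)+K/N)$. Extend each estimated tree beyond depth $J$ with uninformative blocks. Let $\hat r_a$ be its mean at depth $J$, and let $\bar r_a$ be the true posterior mean at that depth. The estimated trees, with rewards $\hat r_a$, satisfy the first hypothesis of Proposition 2.

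For any laws $P,Q$ and any conditioning variable $Z$,
$$\mathbb E_P\,\mathrm{TV}\big(P(\cdot\mid Z),Q(\cdot\mid Z)\big)\le2\,\mathrm{TV}(P,Q).$$
Hence the true and estimated laws of the paths to depth $J$ are within $2\beta$. By (1), we also have $\sum_a\mathbb E|\hat r_a-\bar r_a|\le4\beta$ and $|\hat r_a|\le J+1$.

Consider any action that depends on the tapes only up to depth $J$. Its regret for $\hat r$ in the estimated model and its regret for $\bar r$ in the true model differ by at most $\delta=O(\beta\log T)$. Its true regret exceeds the latter by
$$0\le\mathbb E[r^*-\max_a\bar r_a]\le\bar\varepsilon_{2^J}\le2B/T,$$
because the first $2^J$ optimal actions are themselves of this kind.

By (2), the $2^J$-step comparator satisfies Proposition 2 in the estimated model with $B_0=2B+T\delta$. The first $120$ rounds cost $O(\varepsilon_1+\delta)$. Transferring the bound back to the true model, an ordinary task has regret $O(L)(B+T\delta)$. Taking expectations and applying Lemma 1 proves Theorem 1. ∎

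## C Proof of Theorem 2

**Lemma 6.** *Consider two priors on a Bernoulli mean, and let $\theta_n$ be the total variation distance between their $n$-pull laws. For $0<\ell\le t/4$ and $d\ge t$,*
$$\theta_d\le\sqrt{t+1}\,e^{2\ell}\theta_t+(d+1)e^{-t\ell/(6d)}.$$

*Proof.* Let $b_{n,k}(p)=\binom nkp^k(1-p)^{n-k}$. Let $\varphi_j$ be the orthonormal Legendre polynomials on $[0,1]$, which satisfy $\varphi_j^2\le2j+1$. The spectral decomposition of the Bernstein–Durrmeyer operator [20] states that
$$(n+1)\sum_kb_{n,k}(p)b_{n,k}(p')=\sum_{j\le n}\gamma_{n,j}\varphi_j(p)\varphi_j(p'),\qquad\gamma_{n,j}=\prod_{i=1}^j\frac{n+1-i}{n+1+i}.$$
Let $\sigma_j$ be the difference of the two prior means of $\varphi_j$. Integrate the identity against the difference of the priors in both variables. This gives
$$4\theta_n^2\le\sum_{j\le n}\gamma_{n,j}\sigma_j^2\le4(n+1)\theta_n^2 .$$
If $j^2\le t\ell$, then $j\le t/2$ and $\gamma_{t,j}\ge e^{-4j^2/t}\ge e^{-4\ell}$. Otherwise, $\gamma_{d,j}\le e^{-j^2/(3d)}\le e^{-t\ell/(3d)}$. Since $\sigma_j^2\le4(2j+1)$,
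$$\theta_d^2\le(t+1)e^{4\ell}\theta_t^2+(d+1)^2e^{-t\ell/(3d)}.\qquad∎$$

Let the restarts occur at rounds $t_1,\dots,t_m$, with depths $d_k=d(t_k)$. Let $\beta_k$ be the sum over arms of the distances between the true $d_k$-pull laws and those under $\hat f_{t_k}$.

Every candidate policy has its expected reward in each round estimated within $\beta_k$. By (2), period $k$ costs at most $B+\Lambda d_k\bar\varepsilon_{d_k}+2\Lambda d_k\beta_k$. The depths at least double, so $\sum_kd_k\bar\varepsilon_{d_k}\le2B$ and $\sum_kd_k\le2T$. The regret is therefore at most
$$(m+2\Lambda)B+2\Lambda\sum_kd_k\beta_k .$$

Suppose that $\log N<M_0^2$. Then $\beta_k=\zeta_{t_k}$ and $m+2\Lambda=O(\log T/\log\log T)=O(\rho)$.

Otherwise, apply Lemma 6 with $\ell=\min(t_k,\log N)/16$ whenever $d_k>t_k$. It gives
$$\beta_k\le\sqrt{T+1}\,N^{1/8}\zeta_{t_k}+K(T+1)T^{-8}.$$
After $O(\log\log T)$ restarts we have $t\ge M_0^2$. Each later restart multiplies $t$ by at least $\sqrt{\min(t,\log N)}$ or finishes the task. So $O(\log\log T)$ further restarts occur with $t\le\log N$, and $O(1+\log T/\log\log N)$ occur afterwards. Hence $m=O(\rho)$.

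In both cases, Lemma 1 gives the stated additive terms. ∎

## D Lower bounds

**Lemma 7.** *For integers $t\ge\ell\ge1$ and $v\in(0,1)$, there are laws $\mu,\mu'$ on $[0,1]$ such that $\mu(\{0\})\ge1-4v$ and $\mu'$ is supported on $[v/(11t\ell),1]$. Their $t$-pull Bernoulli laws are within $2^{-\ell}$ in total variation, and are equal if $\ell=t$.*

*Proof.* Let $c_j$ be the value at $v$ of the Lagrange basis polynomial for the point $j^2$, among the points $0,1,4,\dots,\ell^2$. Then $c_0>0$ and $\sum_jc_j=1$. For $j\ge1$,
$$|c_j|\le\frac v{j^2}\prod_{1\le i\le\ell,\,i\ne j}\frac{i^2}{|i^2-j^2|}=\frac v{j^2}\cdot\frac{2(\ell!)^2}{(\ell-j)!(\ell+j)!}\le\frac{2v}{j^2}.$$
Put $h=1/(11t\ell)$. The measures $\sum_jc_j^+\delta_{j^2h}$ and $\delta_{vh}+\sum_jc_j^-\delta_{j^2h}$ have the same mass, which is at least $1$, and the same first $\ell$ moments. Normalize them to obtain $\mu$ and $\mu'$.

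Both laws are supported on $[0,\ell/(11t)]$. Expanding the binomial probabilities in monomials bounds the distance by
$$\sum_{j>\ell}\binom tj\Big(\frac{2\ell}{11t}\Big)^j\le\sum_{j>\ell}2^{-j}.\qquad∎$$

### D.1 Proof of Theorem 3

**Construction.** For an integer $m\ge1$, define
$$t_1=1,\qquad\ell_k=\min\{t_k,\lceil\log_2(12NK)\rceil\},\qquad t_{k+1}=45m\,t_k\ell_k .$$
We have both $t_m\le(O(m\log N))^m$ and $t_m\le(45m)^{2^m}$. So, for a small absolute $c_0$, the choice $m=\lfloor c_0\min\{\log(K/q),\rho\}\rfloor$ gives $t_m\le T$ and $q2^m\le K$. If $m=0$, the theorem holds trivially for a family with known means.

Let $\mu_k,\mu_k'$ come from Lemma 7 with parameters $t_k$, $\ell_k$ and $v=\kappa/(4m)$. A *good* arm has mean
$$r=\prod_{k=0}^m(1-Z_k),$$
where $Z_0\sim\mathrm{Bernoulli}(\kappa)$ and $Z_k\sim\mu_k$ are independent. Thus $\mathbb P(r<1)\le2\kappa$.

A *decoy of level $k$* uses $\mu_k'$ in place of $\mu_k$. It always has $1-r\ge\delta_k:=\kappa/(44m\,t_k\ell_k)$. A reward can be generated as a product of Bernoulli variables, one for each factor. So the $t_k$-pull law of a decoy of level at least $k$ is within $1/(12NK)$ of that of a good arm.

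Let $S_0=\{1,\dots,q2^m\}$, and let $S_k$ be a uniformly random half of $S_{k-1}$. Arms in $S_{k-1}\setminus S_k$ are decoys of level $k$, and the $q$ arms in $S_m$ are good. All other arms have mean zero. The sets $S_k$ are shared by all tasks and index the family.

Call $\sum_t(1-r_{A_t})$ the *loss* of a task. Its expectation is the expected number of zero rewards. It exceeds the regret by at most $T(2\kappa)^q\le\kappa$ in expectation.

**The informed agents.** Play the good arms in turn, each until its first zero. The expected loss is at most $\sum_{i\ge1}(2\kappa)^i+\kappa\le5\kappa$.

In each round, the sample of oracle-TS contains an arm of mean $1$, except with probability $(2\kappa)^q$. In that case it pulls a good arm that has not yet returned a zero. Such pulls yield at most one zero for each good arm with $r<1$. Its expected loss is therefore at most $2\kappa q+\kappa$.

**Any algorithm.** Fix a task, and let $\mathcal L$ be its expected loss, averaged over the family. For $2\le k\le m$, let $E_k$ be the event that the task pulls an arm of $S_{k-1}$ by round $t_k$. Let $F_k\subseteq E_k$ be the event that the first such arm has level $k$.

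Up to this decision, no task has made more than $t_k$ pulls. Replacing all arms of $S_{k-1}$ by good arms therefore changes the law of all observations by at most $1/12$. After this replacement, $S_k$ is independent of the observations given $S_0,\dots,S_{k-1}$. Hence
$$\mathbb P(F_k)\ge\mathbb P(E_k)/2-1/8 .$$

The first pull of any arm has conditional expected loss at least $\kappa$, and the events $F_k$ concern different arms. So
$$\mathcal L\ge\kappa\sum_{k=2}^m\big(\mathbb P(E_k)/2-1/8\big).$$
Outside $E_k$, the rounds in $(t_{k-1},t_k]$ lose at least $(t_k-t_{k-1})\delta_{k-1}\ge\kappa$. So
$$\mathcal L\ge\kappa\sum_{k=2}^m\big(1-\mathbb P(E_k)\big).$$
Twice the first inequality plus the second gives $\mathcal L\ge\kappa(m-1)/4$. The regret per task is thus at least $\kappa(m-5)/4$. ∎

### D.2 Proof of Corollary 1

Without metadata, $D=O(KT\log N)$. For large $c_1$, the additive terms in Theorems 1 and 2 are at most $N/T^2$. This gives the upper bound.

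Theorem 3 with $(\kappa,q)=(1/(4T),2)$ gives $5\Gamma+1/4\ge c\min\{\log(K/2),\rho\}-2$. Also $\Gamma\ge1/2$, since $BR\ge BR^*$ and the example of Section 1, padded with zero arms, has $B\ge1/4$. Together these give the lower bound.

In the sequential order, $\hat f_T$ is available when an ordinary task starts. The optimal policy for $\hat f_T$ has regret at most $B+2T\zeta_T$, and Lemma 1 applies. ∎

### D.3 Proof of Proposition 1

Define good arms and a single level of decoys as above, using Lemma 7 with $\ell=t$ and $v=\kappa/4$. The hyperparameter is a uniformly random set of $q$ good arms, and all other arms are decoys. The bound for oracle-TS is unchanged.

Good arms and decoys have the same $t$-pull law. So the hyper-posterior stays uniform during the first $t$ rounds. In each of these rounds, MTTS samples a good set, samples the task's means given that set and its history, and pulls a maximizer.

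With probability at least $1-tq/K\ge1/2$, the sampled set contains no arm that this task has already pulled. It then contains a sampled mean of $1$ with probability at least $1/2$. Decoys always have mean below $1$, so MTTS pulls a new arm, at expected loss at least $\kappa$. The expected loss per task is therefore at least $\kappa t/4$, and the regret is at least $\kappa(t/4-1)$. ∎
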